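# Correct Data Can Destabilize Partial-Sharing Federated Learning: The Exact Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial model sharing has been proposed as a defense against poisoning in federated learning and federated conformal prediction. We ask whether it withstands clients that run the prescribed algorithm on correctly labeled, norm-bounded samples and merely choose their inputs. Under full sharing, such clients cannot amplify the error. Under partial sharing with partial participation, knowledge of their own selection masks can let them make every model diverge. We determine the worst-case exponential rate of the error, to first order in the stepsize and for arbitrary benign input covariances. It is attained by an attack that never inspects a model or a label. For white unit-norm inputs in dimension $D$, with $B$ attackers among $K$ clients, the threshold is $B/(K-B)=2/[D(\chi-1)]$, where $\chi$ is an explicit function of the sharing and participation ratios. Hence one client suffices in high dimension, and we show that this does not require a small stepsize. Secret masks protect the second moment of the error but not all higher moments. A change to the download rule restores a pathwise energy bound without extra communication.

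## I. Introduction

In partial-sharing online federated learning (PSO-Fed) [1], clients run least-mean-squares (LMS) updates and exchange only $M$ of their $D$ parameters with the server. Lari et al. [2] analyze its mean and mean-square convergence when Byzantine clients add noise to their uploads. Lari, Arablouei, and Werner [3], [4] build the conformal prediction method PRISM-FCP on this mechanism. They show that masking scales the injected energy by $M/D$, and they bound interval-width deviations by the training error. These analyses take the inputs to be independent of the masks. The inputs, however, are under the clients' control.

This suggests a question: *can a client poison a partially shared model without falsifying anything?* Such a client would pass label verification, input clipping, and attestation of its code. With full sharing and noiseless labels, it can never increase the largest error in the network, because both an LMS step and an average are nonexpansive.

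The closest earlier results concern partial *updates*. Godavarti and Hero [5] show that LMS with a deterministic coefficient schedule can diverge for inputs on which full LMS converges, and they propose random selection as a remedy. Rupp [6] studies worst-case inputs for related asymmetric filters, and Beznosikov et al. [7] give an example in which greedy gradient sparsification diverges. In PSO-Fed, the selection is already uniformly random and every client takes a full LMS step. Correctly labeled adversarial data appear in clean-label poisoning [8] and in the monotone-adversary model of Larsen, Pabbaraju, and Shetty [9], both for classification. To our knowledge, no earlier work identifies an optimal attack or a breakdown threshold for partial sharing under correct data.

Our main contributions are:

- *Exact worst-case rate:* We find the small-stepsize exponent of the error over all adaptive input strategies, together with an attack that attains it (Theorem 1).
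- *Breakdown at a fraction of order $1/D$:* The resulting attacker fraction suffices for every benign input distribution and is sharp for white inputs (Corollary 1). The attack persists at large stepsizes (Theorem 2) and makes expected interval widths grow exponentially (Corollary 2).
- *Defenses:* We establish a guarantee and a limitation for secret masks, and give an exchange rule that needs no secrecy (Section IV-D).

Our tools include absolute probability sequences of random stochastic matrices [10] and averaging [11]. The criterion we obtain is related in form to a stability radius [12].

*Mathematical Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$, and $\mathbf 1$ for an all-ones vector. A vector is *flat* if all its entries are $\pm D^{-1/2}$. A statement holds for *generic* $\mathbf w^\star$ if it holds outside a proper linear subspace, which may depend on the stepsize.

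## II. Preliminaries

### A. System Model

There are $K\ge2$ clients. At iteration $n\ge1$, client $k$ obtains a sample with
$$y_{k,n}=\mathbf w^{\star\intercal}\mathbf x_{k,n}+\nu_{k,n},\qquad \|\mathbf x_{k,n}\|\le1 .$$
Any other norm bound can be absorbed into the stepsize $\mu$.

The server draws a uniform set $\mathcal S_n$ of $m$ participants. For each client it draws a uniform diagonal mask $\mathbf S_{k,n}$ with $M$ ones. All draws are independent, and we call $\xi_n=(\mathcal S_n,\mathbf S_{1,n},\dots,\mathbf S_{K,n})$ the schedule. Let $a_{k,n}$ be the indicator of $k\in\mathcal S_n$, and put
$$\rho=m/K,\qquad p=M/D,\qquad c=1-p+p\rho .$$
Unless full sharing is mentioned, $1\le M<D$.

### B. Partial Model Sharing

Let $\mathbf f_{k,n}$ and $\mathbf e_{k,n}$ be the deviations of client $k$'s model from $\mathbf w^\star$ just before and just after its $n$th LMS step. Treat the server as node $0$, with $\mathbf x_{0,n}=\mathbf 0$. The training phase of [3, Algorithm 1] is
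$$\mathbf e_{k,n}=(\mathbf I-\mu\mathbf x_{k,n}\mathbf x_{k,n}^\intercal)\mathbf f_{k,n}+\mu\mathbf x_{k,n}\nu_{k,n},\tag{1}$$
$$\mathbf f_{0,n+1}=\mathbf e_{0,n}+\frac1m\sum_{k=1}^K a_{k,n}\mathbf S_{k,n}(\mathbf e_{k,n}-\mathbf e_{0,n}),\tag{2}$$
$$\mathbf f_{k,n+1}=\mathbf e_{k,n}+a_{k,n+1}\mathbf S_{k,n}(\mathbf f_{0,n+1}-\mathbf e_{k,n}),\quad k\ge1,\tag{3}$$
with $\mathbf f_{k,1}=-\mathbf w^\star$ at every node.

Stacking the nodes, we write (2)–(3) as $\mathbf f_{n+1}=\mathbf W_n\mathbf e_n$. On coordinate $j$, this map is a stochastic matrix $\mathbf W_n^{(j)}$ of order $K+1$, determined by $\xi_n$ and $\mathcal S_{n+1}$. Put $\mathbf W_{t:n}=\mathbf W_{t-1}\cdots\mathbf W_n$.

### C. Clean-Label Attack during Training Phase

A set $\mathcal S_B$ of $B\ge1$ clients chooses its inputs, while (1)–(3) remain in force. The input $\mathbf x_{k,n}$ may depend on $\mathbf w^\star$, private randomness, everything that occurred before iteration $n$, and a signal $\zeta_{k,n}$. We consider three signals:

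- *Secret masks:* $\zeta_{k,n}=\mathcal S_n$.
- *Own mask:* $\zeta_{k,n}=(\mathcal S_n,\mathbf S_{k,n})$.
- *Public schedule with horizon $h\ge0$:* $\zeta_{k,n}=(\xi_n,\dots,\xi_{n+h})$.

We set $h=0$ in the first two cases. A client knows its own mask in advance whenever masks come from a seed that it shares with the server.

### D. Federated Conformal Prediction

As in [3], let $q_{k,n}$ be the $(1-\alpha)$-quantile, conditional on training, of the residual $|\nu-\mathbf x^\intercal\mathbf e_{k,n}|$ of a fresh sample at benign client $k$. Then $\omega_{k,n}=2q_{k,n}$ is the smallest constant width of an interval centered at the local prediction with coverage $1-\alpha$.

## III. Clean-Label Attack and Defense under Partial Sharing

### A. A Model-Blind Attack

An LMS step with a noiseless label cannot lengthen the error, but it can rotate it. An uploaded coordinate is copied, whereas a downloaded coordinate is erased. The attacker therefore rotates its error toward the coordinates that will have the most influence.

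Lemma 1 shows that the $(l,k)$ block of $\mathbf W_{t:n}$ converges, as $t\to\infty$, to a diagonal *influence matrix* $\mathbf P_{k,n}$ that does not depend on $l$. For clients, $\mathbb E\mathbf P_{k,n}=\kappa\mathbf I$ with an explicit $\kappa>0$. Define
$$\boldsymbol\Pi_{k,n}=\kappa^{-1}\mathbb E[\mathbf P_{k,n}\mid\zeta_{k,n}].$$
These matrices share one law, and $\boldsymbol\Pi$ denotes a matrix with that law.

Fix a vector $\mathbf y$ and a unit vector $\mathbf v$. The *blind attack* with parameters $(\mathbf y,\mathbf v)$ uses
$$\mathbf u=\frac{\boldsymbol\Pi_{k,n}\mathbf y}{\|\boldsymbol\Pi_{k,n}\mathbf y\|},\qquad \mathbf x_{k,n}=\frac{\mathbf v-\mathbf u}{\|\mathbf v-\mathbf u\|}.\tag{4}$$
We take $\mathbf u=\mathbf v$ if $\boldsymbol\Pi_{k,n}\mathbf y=\mathbf 0$, and $\mathbf x_{k,n}=\mathbf 0$ if $\mathbf u=\mathbf v$. In every case,
$$\mathbf x_{k,n}\mathbf x_{k,n}^\intercal\mathbf v=\tfrac12(\mathbf v-\mathbf u).\tag{5}$$
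For the own-mask signal and $\mathbf y=\mathbf v=\mathbf 1/\sqrt D$, the input simply takes one value on the mask and another off it.

### B. Mitigating the Attack by Swapping

The *swap rule* keeps (1)–(2) and replaces (3) by
$$\mathbf f_{k,n+1}=\mathbf e_{k,n}+a_{k,n}\mathbf S_{k,n}(\mathbf e_{0,n}-\mathbf e_{k,n}).\tag{6}$$
A participant overwrites the entries it has just uploaded with the server's entries from before aggregation. It still sends and receives $M$ numbers, and injected noise is masked exactly as in [3]. The idea of balancing the exchange comes from elastic averaging [13].

## IV. Theoretical Analysis

### A. Assumptions and Definitions

A1: The inputs of benign client $k$ are IID with second-moment matrix $\mathbf R_k$.

A2: The noises are independent and zero-mean, with variances at most $\sigma^2$.

A3: The benign input streams, noises, schedule, and attackers' private randomness are mutually independent.

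Let $\mathbf R=\sum_{k\notin\mathcal S_B}\mathbf R_k$. Define the weight vector $\mathbf b_n$ by
$$b_{0,n}=(1-p)\rho(K-1),\qquad b_{k,n}=1-p+p\,a_{k,n}\quad(k\ge1).$$
Its entries sum to $Z=Kc+(1-p)\rho(K-1)$, and we put $\kappa=c/Z$. Constants $C$ may depend on $K,m,D,M,B,h,\mathbf R$, but not on $\mu$, $n$, or the attack.

### B. Influence of a Coordinate

**Lemma 1 (Influence matrices).** There are nonnegative diagonal matrices $\mathbf P_{0,n},\dots,\mathbf P_{K,n}$, determined by $(\xi_i)_{i\ge n}$ and summing to $\mathbf I$, such that
$$\tau_{t,n}:=\max_{l,k}\|[\mathbf W_{t:n}]_{lk}-\mathbf P_{k,n}\|$$
satisfies $\|\tau_{t,n}\|_{L^2}\le C\gamma^{t-n}$ for some $\gamma<1$. For $k\ge1$,
$$Z\,\mathbb E[\mathbf P_{k,n}\mid\xi_n]=c\mathbf I+(a_{k,n}-\rho)\mathbf S_{k,n}+\frac{a_{k,n}}K\mathbf S_{k,n}\sum_{l\ge1,\,l\ne k}(\mathbf S_{l,n}-p\mathbf I).\tag{7}$$

*Proof:* Fix a coordinate $j$. Consider the event that $K\in\mathcal S_{n+1}$ and, for each $i=1,\dots,K$, only client $i$ has $j$ in its mask at iteration $n+i$ and $i\in\mathcal S_{n+i+1}$. It has positive probability.

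On this event, at most one client uploads coordinate $j$ in each step, and none does if $m=1$. The server thus keeps weight at least $1/2$ on its own value in each step, and every client copies the server once. Hence column $0$ of $\mathbf W^{(j)}_{n+K+1:n+1}$ has all entries at least $2^{-K}$.

Such a matrix shrinks the range of a vector's entries by the factor $1-2^{-K}$, and every stochastic matrix keeps the entries within their range. The events in disjoint windows are independent. This proves convergence and the bound on $\tau_{t,n}$.

Let $s_k=[\mathbf S_{k,n}]_{jj}$. Since $b_{k,n+1}a_{k,n+1}=a_{k,n+1}$, averaging over $\mathcal S_{n+1}$ in (2)–(3) shows that entry $k\ge1$ of $\mathbb E[\mathbf b_{n+1}^\intercal\mathbf W_n^{(j)}\mid\xi_n]$ is
$$c-\rho s_k+\frac{a_{k,n}s_k}m\Big((1-p)\rho(K-1)+\rho\sum_{l=1}^Ks_l\Big).$$
This is entry $(j,j)$ of the right side of (7), and its mean given $\mathcal S_n$ is $b_{k,n}$. All $K+1$ entries sum to $Z$, so
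$$\mathbb E[\mathbf b_{n+1}^\intercal\mathbf W_n^{(j)}\mid\mathcal S_n]=\mathbf b_n^\intercal.\tag{8}$$
By (8), $\mathbb E[\mathbf b_t^\intercal\mathbf W^{(j)}_{t:n}\mid\xi_n]$ is the same for all $t>n$. Letting $t\to\infty$ gives (7). ∎

In particular, $\mathbb E\boldsymbol\Pi=\mathbf I$. We measure how unevenly influence is spread over the coordinates by
$$\chi=\mathbb E\sqrt{\operatorname{tr}(\boldsymbol\Pi^2)/D}.$$

**Lemma 2 (Values of $\chi$).** We have $\|\mathbf y\|\le\mathbb E\|\boldsymbol\Pi\mathbf y\|\le\chi\|\mathbf y\|$, with equality on the right for flat $\mathbf y$. Secret masks give $\chi=1$. The own-mask signal gives $\boldsymbol\Pi_{k,n}=\mathbf I+(a_{k,n}-\rho)\mathbf S_{k,n}/c$ and
$$c\chi=\rho\sqrt{1+p(1-p)(1-\rho)^2}+(1-\rho)\sqrt{(1-p)^2+p(1-p)\rho^2},\tag{9}$$
so $\chi>1$ whenever $\rho<1$. A public schedule gives $\chi>1$ for every $\rho$, and
$$c\chi\ge\rho\sqrt{1+p(1-p)(1-\rho)^2}+(1-\rho)\sqrt{1-p}-(1-\rho)^{h+1}\big(\sqrt{1-p}-1+p\big).\tag{10}$$

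*Proof:* The first inequality is Jensen's. As a function of $(y_1^2,\dots,y_D^2)$, the quantity $\mathbb E\|\boldsymbol\Pi\mathbf y\|$ is concave and symmetric. Its maximum on the unit sphere is therefore attained at flat vectors, where it equals $\chi$.

Averaging (7) gives the first two cases. By Cauchy–Schwarz, $\chi=1$ only if $\boldsymbol\Pi$ is almost surely a multiple of $\mathbf I$. The matrix (7) is not such a multiple when $a_{k,n}=1$ and all masks coincide. By Jensen's inequality, additional information cannot decrease $\chi$. Hence $\chi>1$ for every $h$.

For (10), suppose that $a_{k,n}=0$, and let $t$ be the client's next participation time. Then $\mathbf P_{k,n}=\mathbf P_{k,t}(\mathbf I-\mathbf S_{k,t-1})$. If $t\le n+h$, reveal only $t$ and $\mathbf S_{k,t-1}$, which gives normalized conditional mean $(\mathbf I-\mathbf S_{k,t-1})/c$. If $t>n+h$, reveal only that fact, which gives $(1-p)\mathbf I/c$. For participants, reveal the own mask. This coarser signal yields the right side of (10). ∎

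### C. Exact Rate and Breakdown Threshold

Put $\mathbf A=\mathbf R+\frac B2\mathbf I$. Define $\theta^\star>-\lambda_{\min}(\mathbf A)$ as the solution of
$$\frac B2\max_{\mathbf y\ne\mathbf 0}\frac{\mathbb E\|\boldsymbol\Pi\mathbf y\|}{\|(\mathbf A+\theta\mathbf I)\mathbf y\|}=1.\tag{11}$$
The left side decreases continuously and strictly from $\infty$ to $0$, so the solution is unique. Let $\mathbf Q=(\mathbf A+\theta^\star\mathbf I)^{-1}\succ0$. The *optimal blind attack* uses a maximizer $\mathbf y$ in (11), scaled so that $\mathbf v=\mathbf Q^{-1}\mathbf y$ is a unit vector.

**Lemma 3 (Extremal drift).** Let $(\boldsymbol\Pi_k,\mathbf x_k)$, $k\in\mathcal S_B$, be any random pairs with $\boldsymbol\Pi_k$ distributed as $\boldsymbol\Pi$ and $\|\mathbf x_k\|\le1$. Then
$$\mathbf G=-\mathbf R-\sum_{k\in\mathcal S_B}\mathbb E[\boldsymbol\Pi_k\mathbf x_k\mathbf x_k^\intercal]$$
satisfies $\mathbf z^\intercal\mathbf Q\mathbf G\mathbf z\le\theta^\star\mathbf z^\intercal\mathbf Q\mathbf z$ for all $\mathbf z$. Thus its eigenvalues have real parts at most $\theta^\star$. For the optimal blind attack, $\mathbf G\mathbf v=\theta^\star\mathbf v$.

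*Proof:* The matrix $\mathbf U_k=\mathbf I-2\mathbf x_k\mathbf x_k^\intercal$ has norm at most one, and $\mathbf G=-\mathbf A+\frac12\sum_k\mathbb E[\boldsymbol\Pi_k\mathbf U_k]$. Using (11) and $\mathbf Q\mathbf A=\mathbf I-\theta^\star\mathbf Q$,
$$\mathbf z^\intercal\mathbf Q\mathbf G\mathbf z\le-\mathbf z^\intercal\mathbf Q\mathbf A\mathbf z+\tfrac B2\,\mathbb E\|\boldsymbol\Pi\mathbf Q\mathbf z\|\,\|\mathbf z\|\le-\mathbf z^\intercal\mathbf Q\mathbf A\mathbf z+\|\mathbf z\|^2=\theta^\star\mathbf z^\intercal\mathbf Q\mathbf z.$$

For the optimal blind attack, put $\mathbf g=\frac B2\mathbb E[\boldsymbol\Pi\mathbf u]$. Every unit vector $\mathbf z$ satisfies
$$\mathbf z^\intercal\mathbf Q\mathbf g\le\tfrac B2\,\mathbb E\|\boldsymbol\Pi\mathbf Q\mathbf z\|\le1,$$
with equality throughout at $\mathbf z=\mathbf v$. Hence $\mathbf Q\mathbf g=\mathbf v$. By (5), $\mathbf G\mathbf v=-\mathbf A\mathbf v+\mathbf g=\theta^\star\mathbf v$. ∎

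**Theorem 1 (Exact worst-case rate).** Assume A1–A3 and fix any of the three signals. For sufficiently small $\mu$, the following hold at every node $k$.

(a) For every adaptive attack, with $r=\exp(\kappa\theta^\star\mu+C\mu^{3/2})$,
$$\|\mathbf e_{k,n}\|_{L^2}\le C\|\mathbf w^\star\|r^n+C\mu\sigma\sum_{i=0}^{n-1}r^i.$$

(b) For the optimal blind attack and generic $\mathbf w^\star$,
$$\lim_{n\to\infty}\frac1n\log\|\mathbb E\mathbf e_{k,n}\|=\kappa\theta^\star\mu+o(\mu).$$

(c) For the same attack and each fixed $T>0$, $\mathbf e_{k,\lfloor T/\mu\rfloor}\to-e^{\kappa T\mathbf G}\mathbf w^\star$ in $L^2$ as $\mu\to0$.

*Proof:* See Appendix A. ∎

*Remark 1 (The criterion):* By (11), $\theta^\star>0$ exactly when
$$\mathbb E\|\boldsymbol\Pi\mathbf y\|>\|\mathbf y+\tfrac2B\mathbf R\mathbf y\|\quad\text{for some }\mathbf y.$$
In that case, every sufficiently small stepsize is unstable. If $\theta^\star<0$, the mean-square error stays bounded under all attacks. Knowledge of the models, labels, or $\mathbf w^\star$ adds nothing to first order. Part (c) shows that the growth occurs in typical runs on the time scale $1/\mu$.

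**Corollary 1 (Breakdown threshold).** We have
$$\tfrac B2(\chi-1)-\min_{\mathbf v\text{ flat}}\mathbf v^\intercal\mathbf R\mathbf v\ \le\ \theta^\star\ \le\ \tfrac B2(\chi-1)-\lambda_{\min}(\mathbf R).\tag{12}$$
If $\chi>1$, then $\theta^\star>0$ for all benign input distributions whenever
$$\frac B{K-B}>\frac2{D(\chi-1)}.\tag{13}$$
If every $\mathbf R_k=\mathbf I/D$, the reverse strict inequality gives $\theta^\star<0$.

*Proof:* The upper bound follows from (11) and Lemma 2. For the lower bound, use (4) with $\mathbf y=\mathbf v$ flat. After a change of coordinate signs, $\mathbb E[\boldsymbol\Pi\mathbf x\mathbf x^\intercal]$ commutes with all permutations. It is then a combination of $\mathbf I$ and $\mathbf 1\mathbf 1^\intercal$, so $\mathbf G$ is symmetric. Lemma 3 and (5) give
$$\theta^\star\ge\lambda_{\max}(\mathbf G)\ge\mathbf v^\intercal\mathbf G\mathbf v=\tfrac B2(\chi-1)-\mathbf v^\intercal\mathbf R\mathbf v.$$
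The average of $\mathbf v^\intercal\mathbf R\mathbf v$ over flat vectors is $\operatorname{tr}(\mathbf R)/D\le(K-B)/D$. For white inputs, the two bounds in (12) coincide. ∎

The admissible stepsizes in Theorem 1 may shrink with $K$ and $D$. The next result shows that the attack is not confined to that range.

**Theorem 2 (Divergence at large stepsizes).** Let $\mathbf R_k=\mathbf I/D$ for all benign clients, $p\le3/4$, $0<\mu<1$, and $\mathbf 1^\intercal\mathbf w^\star\ne0$. Under the own-mask blind attack with $\mathbf y=\mathbf v=\mathbf 1/\sqrt D$, the server and every benign client satisfy
$$\liminf_{n\to\infty}\frac1n\log\|\mathbb E\mathbf e_{l,n}\|\ge\kappa\mu\Big[(1-\mu)\frac B2(\chi-1)-\frac{K-B}{D-1}\Big].$$
Thus, for fixed $K$, $\rho<1$, $p$, and $\mu$, one attacker suffices once $D$ is large.

*Proof:* For an attacker, put $\pi=[\boldsymbol\Pi_{k,n}]_{11}$, $s=\|\boldsymbol\Pi_{k,n}\mathbf v\|$, and
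$$g_{k,n}=1+t,\qquad t=\tfrac\mu2(\pi/s-1).$$
By (5), $g_{k,n}$ is the first entry of $(\mathbf I-\mu\mathbf x_{k,n}\mathbf x_{k,n}^\intercal)\mathbf 1$. Put $g_{k,n}=1-\mu/D$ for benign clients and $g_{0,n}=1$. All these numbers are at least $1/2$.

The noise does not affect the means. Condition on all participation sets. The linear maps of different iterations are then independent, and each block of their conditional means commutes with coordinate permutations. Block $(l,k)$ thus has $\mathbf 1$ as a left and right eigenvector, with eigenvalue equal to the conditional mean of $[\mathbf W^{(1)}_n]_{lk}\,g_{k,n}$. Consequently,
$$\mathbf 1^\intercal\mathbb E\mathbf f_{l,n+1}=-(\mathbf 1^\intercal\mathbf w^\star)\,\mathbb E\prod_{i=1}^ng_{J_i,i},$$
where $J_{n+1}=l$ and $J_i$ is drawn from row $J_{i+1}$ of $\mathbf W_i^{(1)}$. Jensen's inequality and Lemma 1 give
$$\begin{aligned}\log\mathbb E\prod_{i=1}^ng_{J_i,i}&\ge\sum_{i,k}\mathbb E\big[[\mathbf W^{(1)}_{n+1:i}]_{lk}\log g_{k,i}\big]\\&=n\kappa\big[(K-B)\log(1-\mu/D)+B\,\mathbb E[\pi\log(1+t)]\big]+O(1).\end{aligned}\tag{14}$$

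For a participant, $\pi\le2/c$ and $s\ge1/c$. For an idle client, $\pi\le1$ and $s\ge\sqrt{1-p}\ge1/2$. So $\pi\le2s$ in both cases. Also $1+t\ge\pi/s$ when $t<0$. The inequality $\log(1+t)\ge t-t^2/(2\min\{1,1+t\})$ therefore gives $\pi\log(1+t)\ge\pi t-st^2$.

Given $a=a_{k,n}$, the value $s$ is deterministic and $\mathbb E[\pi^2\mid a]=s^2$. With $\bar\pi=\mathbb E[\pi\mid a]$,
$$\mathbb E[\pi t\mid a]=\tfrac\mu2(s-\bar\pi),\qquad \mathbb E[st^2\mid a]=\tfrac{\mu^2}2(s-\bar\pi).$$
Since $\mathbb E[s-\bar\pi]=\chi-1$, we obtain $\mathbb E[\pi\log(1+t)]\ge\frac\mu2(1-\mu)(\chi-1)$. Insert this and $\log(1-\mu/D)\ge-\mu/(D-1)$ into (14). At the server and the benign clients, $\mathbb E\mathbf e_{l,n}$ is a fixed positive multiple of $\mathbb E\mathbf f_{l,n}$, which completes the proof. ∎

**Corollary 2 (Interval width).** Suppose that the input law of benign client $k$ gives probability zero to every hyperplane through the origin, and let $\mu$ be sufficiently small. If $\theta^\star<0$, then $\sup_n\mathbb E\omega_{k,n}<\infty$ under every attack. If $\theta^\star>0$, the optimal blind attack makes $\mathbb E\omega_{k,n}$ grow exponentially for generic $\mathbf w^\star$.

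*Proof:* By compactness of the sphere, some $c_0>0$ satisfies $\mathbb P(|\mathbf x^\intercal\mathbf z|\le c_0)<(1-\alpha)/2$ for all unit $\mathbf z$. Choose $c_1$ with $\mathbb P(|\nu|>c_1)\le\min\{\alpha,(1-\alpha)/2\}$. Then
$$c_0\|\mathbf e_{k,n}\|-c_1\le q_{k,n}\le\|\mathbf e_{k,n}\|+c_1 .$$
Take expectations and apply Theorem 1. ∎

Since $q_{k,n}$ is the exact quantile of a benign client's own residuals, calibration filtering cannot remove this growth.

### D. Secret Masks and Swapping

For $\mu\le1$, expanding the square in (1) gives the LMS energy inequality of Hassibi, Sayed, and Kailath [14]:
$$\|\mathbf e_{k,n}\|^2+\mu(\mathbf x_{k,n}^\intercal\mathbf f_{k,n})^2\le\|\mathbf f_{k,n}\|^2+\mu\nu_{k,n}^2.\tag{15}$$

**Proposition 1 (Network energy bounds).** Let $\mu\le1$, with any number of attackers. For weights $\beta_{k,n}$, put $V_n=\sum_{k=0}^K\beta_{k,n}\|\mathbf f_{k,n}\|^2$ and consider
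$$V_{N+1}+\mu\sum_{n=1}^N\sum_{k=1}^K\beta_{k,n}(\mathbf x_{k,n}^\intercal\mathbf f_{k,n})^2\le V_1+\mu\sum_{n=1}^N\sum_{k=1}^K\beta_{k,n}\nu_{k,n}^2.\tag{16}$$

(a) For PSO-Fed with secret masks, (16) holds in expectation with $\beta_{k,n}=b_{k,n}$.

(b) For the swap rule, (16) holds for every sequence of inputs, noises, masks, and participation sets, with $\beta_{0,n}=m$ and all other weights equal to one.

*Proof:* (a) By convexity, $[\mathbf f_{l,n+1}]_j^2\le\sum_k[\mathbf W^{(j)}_n]_{lk}[\mathbf e_{k,n}]_j^2$. With secret masks, $(\mathbf e_n,\mathcal S_n)$ is independent of the current masks and $\mathcal S_{n+1}$. Hence (8) gives $\mathbb EV_{n+1}\le\mathbb E\sum_kb_{k,n}\|\mathbf e_{k,n}\|^2$. Apply (15) and sum over $n$.

(b) Consider a coordinate uploaded by the set $\mathcal A$, and suppress its index and the time. By (2), $mf_0^2\le(m-|\mathcal A|)e_0^2+\sum_{k\in\mathcal A}e_k^2$. By (6), $\sum_{k\in\mathcal A}f_k^2=|\mathcal A|e_0^2$. The exchange therefore cannot increase the weighted energy, and (15) finishes the proof. ∎

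Without noise, swapping keeps all errors bounded on every run, as full sharing does. Secrecy does not, even when no attacker is present.

**Corollary 3 (Unbounded higher moments).** Run PSO-Fed with $\sigma=0$ and only benign clients, whose inputs are uniform on the unit sphere. For each sufficiently small $\mu$, there is a finite $q$ such that $\mathbb E\|\mathbf e_{k,n}\|^q\to\infty$ for generic $\mathbf w^\star$.

*Proof:* Consider an auxiliary network with $B=K$ and a public schedule with $h=0$. There $\theta^\star=K(\chi-1)/2>0$. In its optimal blind attack, replace zero inputs by a unit vector orthogonal to $\mathbf v$, which preserves (5). Then replace each input by a uniform point in a spherical cap of fixed small radius around it.

The matrix $\mathbf G$ keeps an eigenvalue with positive real part. By Step 3 of Appendix A, the mean error under this modified law $\mathbb P'$ grows exponentially. Over $n$ iterations, $d\mathbb P'/d\mathbb P\le L^n$ for a constant $L$. Hence
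$$\mathbb E\|\mathbf e_{k,n}\|^q\ge L^{-n}\|\mathbb E'\mathbf e_{k,n}\|^q,$$
which diverges for large $q$. ∎

## V. Numerical Examples

We evaluate (9), (10), and (13) for $K=100$, $\rho=0.1$, and $p=0.3$, the network parameters of the synthetic experiment in [3]. Table I lists the smallest $B$ with $\theta^\star>0$ for white unit-norm inputs. The values come from the formulas, and no simulations were run.

**Table I. Number of clean-label attackers needed at small stepsizes.**

| Signal | $\chi$ | $D=50$ | $D=1{,}000$ | $D=20{,}000$ |
|---|---|---|---|---|
| Secret masks | $1$ | never | never | never |
| Own mask | $1.01304$ | $76$ | $14$ | $1$ |
| Public, $h=25$ | $\ge1.167$ | $\le20$ | $\le2$ | $1$ |

That experiment has $D=50$ and $20$ Byzantine clients. In our bounded-input model, this many clients exceed the threshold if they know the schedule $25$ iterations ahead.

Correlated features can take the place of high dimension. For $D=2$ and two features of equal power, the bottom eigenvector of $\mathbf R$ is flat, so both bounds in (12) are exact. One attacker then suffices once $\lambda_{\min}(\mathbf R)<(\chi-1)/2$.

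## VI. Conclusion and Future Work

Partial sharing can be destabilized by clients that falsify nothing, and (11) determines when this happens and how fast the error grows. This does not contradict [3], which assumes independence between inputs and masks. It shows that this assumption is a security requirement, which can be enforced through secrecy or made unnecessary by swapping.

Our results concern linear models, bounded inputs, and the averaging server (2). They assume that an attacker can obtain labels for inputs of its choice. We have not determined the behavior at $\theta^\star=0$, the almost-sure exponent, or the exact threshold at large stepsizes. The effect of robust aggregation on the threshold also remains open.

## Appendix A: Proof of Theorem 1

Let $\mathbf X_n$ be block diagonal with blocks $\mathbf x_{k,n}\mathbf x_{k,n}^\intercal$, and put
$$\mathbf G_i=-\sum_{k=1}^K\mathbf P_{k,i}\mathbf x_{k,i}\mathbf x_{k,i}^\intercal.$$
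Let $\mathcal F_n$ be generated by the attackers' private randomness, the benign inputs and all noises before iteration $n$, and $(\xi_i)_{i\le n+h}$. Then $\mathbf f_n$ is $\mathcal F_n$-measurable, and $(\xi_i)_{i>n+h}$ is independent of $\mathcal F_n$.

*Step 1: Expansion over a block.* Set $\ell=\lceil\mu^{-1/2}\rceil$ and $t=n+\ell$. Write $\mathbf f_n=\mathbf 1\otimes\mathbf z+\mathbf d_n$ with $\mathbf z=\mathbf f_{0,n}$, and define
$$\varphi_n=\|\mathbf Q^{1/2}\mathbf f_{0,n}\|_{L^2},\qquad\delta_n=\|\mathbf d_n\|_{L^2}.$$
Each $\mathbf W_i$ is nonexpansive in the entrywise maximum norm and fixes $\mathbf 1\otimes\mathbf z$. On every realization, the ordered product of $\mathbf W_i(\mathbf I-\mu\mathbf X_i)$ over the block therefore equals
$$\mathbf W_{t:n}-\mu\sum_{i=n}^{t-1}\mathbf W_{t:i}\mathbf X_i\mathbf W_{i:n}+O(\mu^2\ell^2).$$

Apply this to $\mathbf 1\otimes\mathbf z$. Discard the first $h+1$ summands, and replace the blocks of $\mathbf W_{t:i}$ by $\mathbf P_{k,i}$ in the others. For $i>n+h$, the errors $\tau_{t,i}$ are independent of $\mathbf z$, and their $L^2$ norms have a bounded sum. Adding the contributions of $\mathbf d_n$ and the noise gives, at every node $l$,
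$$\mathbf f_{l,t}=\mathbf z+\mu\sum_{i=n+h+1}^{t-1}\mathbf G_i\mathbf z+[\mathbf W_{t:n}\mathbf d_n]_l+\boldsymbol\varepsilon_l,\tag{17}$$
where $\|\boldsymbol\varepsilon_l\|_{L^2}\le C\mu\varphi_n+C\mu\ell(\delta_n+\sigma)$.

*Step 2: Part (a).* Let $i>n+h$. The information available to attacker $k$ at iteration $i$ contains $\mathcal F_n$ and determines $\mathbf x_{k,i}$. It is generated by $\zeta_{k,i}$ and variables independent of $(\xi_j)_{j\ge i}$. Given that information, $\mathbf P_{k,i}$ thus has mean $\kappa\boldsymbol\Pi_{k,i}$. Moreover, $\boldsymbol\Pi_{k,i}$ is independent of $\mathcal F_n$. Each benign client contributes $-\kappa\mathbf R_k$ to $\mathbb E[\mathbf G_i\mid\mathcal F_n]$. Lemma 3, applied conditionally, gives
$$\mathbb E[\mathbf z^\intercal\mathbf Q\mathbf G_i\mathbf z\mid\mathcal F_n]\le\kappa\theta^\star\mathbf z^\intercal\mathbf Q\mathbf z.$$
Expand the squared $\mathbf Q$-norm of the first two terms of (17), using $\mu^2\ell^2=O(\mu)$. The triangle inequality then yields
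$$\varphi_t\le(1+\kappa\theta^\star\mu\ell+C_1\mu)\varphi_n+C_1\delta_n+C_1\mu\ell\sigma.\tag{18}$$

Those two terms are the same at all nodes. The third varies between nodes by at most $C\tau_{t,n+h+1}\|\mathbf d_n\|$, a product of independent factors. Hence
$$\delta_t\le C\mu\varphi_n+C(\gamma^\ell+\mu\ell)\delta_n+C\mu\ell\sigma.\tag{19}$$
For small $\mu$, the quantity $\psi_n=\varphi_n+2C_1\delta_n$ therefore satisfies
$$\psi_{n+\ell}\le(1+\kappa\theta^\star\mu\ell+C\mu)\psi_n+C\mu\ell\sigma\le r^\ell\psi_n+C\mu\ell\sigma.$$
Iterate from $n=1$. A remaining stretch of $j\le\ell$ updates multiplies the norm by at most $C$ and adds at most $C\mu j\sigma$. Since $r^\ell\to1$ as $\mu\to0$, part (a) follows.

*Step 3: Part (b).* Suppose, more generally, that each attacker draws its input afresh from a fixed law depending only on its signal. The noise is then independent of all coefficients and does not affect the means.

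The window $\eta_n=(\xi_n,\dots,\xi_{n+h+1})$ is a stationary finite Markov chain that determines $\mathbf W_n$. The vectors $\mathbf m_n(\eta)=\mathbb E[\mathbf f_n;\,\eta_n=\eta]$ obey a finite-dimensional recursion
$$\mathbf m_{n+1}=\mathcal T(\mathcal I-\mu\mathcal X)\mathbf m_n.$$
Here $\mathcal X$ multiplies by $\mathbb E[\mathbf X_n\mid\eta_n=\eta]$, while $\mathcal T$ applies $\mathbf W_n$ and advances the chain. Define
$$(\mathcal J\mathbf z)(\eta)=\mathbb P(\eta_n=\eta)\,\mathbf 1\otimes\mathbf z,\qquad \mathcal L\mathbf m=\sum_\eta\sum_{k=0}^K\mathbb E[\mathbf P_{k,n}\mid\eta_n=\eta]\,[\mathbf m(\eta)]_k .$$

By Lemma 1, $\mathbf W_{t:n}$ and $\mathbf W_{t-1:n}$ have the same $L^2$ limit. For large $t$, the pair $(\eta_n,\mathbf W_{t-1:n})$ is independent of $\eta_t$. It follows that $\mathcal T^s\to\mathcal J\mathcal L$ as $s\to\infty$. Also,
$$\mathcal L\mathcal J=\mathbf I,\qquad\mathcal L\mathcal T=\mathcal L,\qquad\mathcal L\mathcal X\mathcal J=-\kappa\mathbf G.$$
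Thus $1$ is a semisimple eigenvalue of $\mathcal T$ of multiplicity $D$, and all other eigenvalues lie strictly inside the unit disk.

For an analytic matrix family, the spectral projection onto a group of eigenvalues separated from the rest is analytic [15, Ch. II, §1]. The eigenvalues of $\mathcal T(\mathcal I-\mu\mathcal X)$ near $1$ therefore have an invariant subspace with a basis $\mathcal J_\mu=\mathcal J+O(\mu)$, normalized by $\mathcal L\mathcal J_\mu=\mathbf I$. In this basis the operator is
$$\boldsymbol\Lambda_\mu=\mathcal L(\mathcal I-\mu\mathcal X)\mathcal J_\mu=\mathbf I+\mu\kappa\mathbf G+O(\mu^2).$$
Since $\mathbf m_1=-\mathcal J\mathbf w^\star$,
$$\mathbb E\mathbf e_{k,n}=-(\mathbf I+O(\mu))\,\boldsymbol\Lambda_\mu^{\,n-1}\,(\mathbf I+O(\mu))\,\mathbf w^\star+O(\gamma_1^n).$$
The two outer matrices do not depend on $n$, and $\gamma_1<1$ does not depend on $\mu$.

For generic $\mathbf w^\star$, the exponent is thus the logarithm of the spectral radius of $\boldsymbol\Lambda_\mu$, which is $\kappa\mu\max_i\operatorname{Re}\lambda_i(\mathbf G)+o(\mu)$. For the optimal blind attack, Lemma 3 identifies the maximum as $\theta^\star$.

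*Step 4: Part (c).* For $n\le T/\mu$, all products of iteration matrices are bounded by $Ce^{CT}$. Under a blind attack, the noise contributes $O(1/\mu)$ orthogonal terms, each of $L^2$ norm $O(\mu)$. Its contribution vanishes, so we may take $\sigma=0$. The states are then uniformly bounded, and (19) gives $\delta_n=O(\mu)$ at block boundaries.

The bounded matrices $\mathbf G_i$ are a fixed function of the shifts of an IID sequence, and their mean is $\kappa\mathbf G$. By the mean ergodic theorem, (17) becomes
$$\mathbf f_{0,n+\ell}=(\mathbf I+\mu\ell\kappa\mathbf G)\mathbf f_{0,n}+o(\mu\ell)$$
in $L^2$, uniformly over the blocks. This is an Euler scheme for $\dot{\mathbf z}=\kappa\mathbf G\mathbf z$ whose accumulated error over $O(T/(\mu\ell))$ blocks is $o(1)$. Within a block, every node stays within $O(\mu\ell)$ of $\mathbf f_{0,n}$ in $L^2$. This proves (c). ∎

## References

[1] V. C. Gogineni, S. Werner, Y.-F. Huang, and A. Kuh, "Communication-efficient online federated learning framework for nonlinear regression," *Proc. IEEE ICASSP*, 2022.

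[2] E. Lari, R. Arablouei, V. C. Gogineni, and S. Werner, "Resilience in online federated learning: Mitigating model-poisoning attacks via partial sharing," arXiv:2403.13108.

[3] E. Lari, R. Arablouei, and S. Werner, "Communication-efficient Byzantine-robust federated conformal prediction via partial sharing," arXiv:2602.18396.

[4] E. Lari, R. Arablouei, and S. Werner, "Partial model sharing improves Byzantine resilience in federated conformal prediction," arXiv:2605.11684.

[5] M. Godavarti and A. O. Hero, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[6] M. Rupp, "Adaptive filters: Stable but divergent," *EURASIP J. Adv. Signal Process.*, 2015.

[7] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] A. Shafahi et al., "Poison frogs! Targeted clean-label poisoning attacks on neural networks," *Proc. NeurIPS*, 2018.

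[9] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193.

[10] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[11] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[12] D. Hinrichsen and A. J. Pritchard, "Stability radii of linear systems," *Syst. Control Lett.*, vol. 7, 1986.

[13] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," *Proc. NeurIPS*, 2015.

[14] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
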